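# Pricing and Assigning Flexible Products on a Network: A Logarithmic Law in the Nondegenerate Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The buyer of a *flexible product* pays now and learns later which of several substitutes she will receive. We determine what this delay is worth on a network when the firm designs and prices its products dynamically and buyers hold correct expectations about their assignments. Customers are risk neutral, arrive at known Poisson rates, and choose on arrival. Capacities are proportional to the horizon $T$, and assignments are due $\Delta$ time units before it ends. Suppose the valuation densities are positive, smooth and decay suitably, and the deterministic problem is smooth and nondegenerate at its optimum. Then the optimal revenue is

$$TV^D-\tfrac12K_1\log\tfrac{T}{1+\Delta}-\tfrac12K_0\log(1+\Delta)+O(1),$$

uniformly in $\Delta$, where $V^D$ is the deterministic revenue rate and $K_0\ge K_1$ are explicit traces. We verify the smoothness assumption for logit customers with a log-concave willingness to pay, and show that delay is then the only source of gain. For such customers, with price coefficient $\alpha$, and $m$ parallel flights with positive bid prices, flexible products beat optimal dynamic pricing by $\frac{m-1}{2\alpha}\log\frac{T}{1+\Delta}+O(1)$.

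## 1 Background and introduction

A flexible product, in the sense of Gallego and Phillips [9], entitles its buyer to one of several alternatives and lets the seller decide later which one. An airline might sell "a morning flight to Chicago" and name the flight the evening before. Gallego, Iyengar, Phillips and Dubey [8] brought these products to networks and showed that a choice-based linear program gives the optimal revenue to first order. They identify two sources of gain:

(a) *Capacity utilization*: the firm can place flexible buyers where other demand turned out to be weak.

(b) *Demand induction*: a cheap, inferior product can bring in customers who would not pay the full fare.

In [8] the catalogue, the fares and the appeal of each flexible product are given, and the two effects are separated numerically. That paper ends by asking how flexible products should be designed and priced, when assignments should be announced, and what happens when buyers' expectations must agree with the assignments actually made. We optimize over design, prices and assignments jointly, for every announcement date and under consistent expectations. For nondegenerate instances we find the optimal revenue up to a bounded error.

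Later work gives approximation guarantees for networks with flexible products [4, 20], and uses announced assignment probabilities to steer demand [16]. A small amount of opaque selling is known to balance inventories well [5, 7], and delay is known to reduce regret in online allocation [19]. Without flexible products, fixed prices lose $O(\sqrt T)$ against the deterministic bound [11]. Under regularity conditions, re-solving loses $O(\log T)$ [13], and a logarithmic loss is unavoidable [18]; see [2] for related results. For one resource with exponential demand, the coefficient of $\log T$ follows from the closed form in [10]. We know of no earlier determination of this coefficient on a network, with or without flexible products.

In Section 2 we formulate the model and state the main result, Theorem 1. The coefficient $K_0$ measures the cost of correcting demand noise through prices. Until the notice date, flexible products remove the part of this cost that lies in directions in which buyers can be moved. Consistent expectations prevent the firm from gaining more.

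In Section 3 we prove the theorem. The upper bound uses a martingale of bid prices, in the spirit of [1, 3], confined to the directions that reassignment cannot affect. The lower bound combines re-solving, as in [13], with a pool of $O(\sqrt T)$ buyers whose planned assignment is a bounded martingale. We also show that the upper bound persists when customers learn the odds by exponential smoothing.

In Section 4 we turn to demand induction. Lotteries over substitutes can raise revenue to first order [6, 17], and Theorem 1 includes any such gain in $V^D$. We prove that this gain vanishes for logit customers with any integrable distribution of willingness to pay. (Ma [14] proves a related statement for logit customers in an ordinal model with fixed prices.) This makes the constants explicit. Section 5 discusses limitations.

## 2 Network choice model with consistent expectations

There are $m$ resources and $n$ specific products. Product $j$ uses the resources marked by the nonzero 0–1 column $A_j$ of a matrix $A$. The products are partitioned into *markets* $N_1,\dots,N_G$. We write $t$ for the time *remaining*, so $t$ runs from $T$ down to $0$. The initial capacity is $c=\lfloor T\rho\rfloor$ for a fixed vector $\rho>0$. A prime denotes the transpose of a vector or matrix, and $e_j$ is a unit vector.

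Customers of market $g$ arrive according to a Poisson process of rate $\Lambda_g>0$. Each has a private valuation $v\in\Re^{N_g}$, and all arrivals and valuations are independent. The valuation has a finite mean and a positive $C^1$ density $f_g$ with

$$\int\sup_{v_j}\big\{f_g(v)+(1+|v|)\,|\nabla f_g(v)|\big\}\,dv_{-j}<\infty,\qquad j\in N_g. \tag{1}$$

Nondegenerate normal densities satisfy (1), as do the logit densities of Section 4.

An *option* is a pair $(q,r)$, where $q$ is a probability vector on $N_g$ and $r$ is a price. It is a specific product if $q$ is a unit vector, and a flexible product otherwise. As in [8], every buyer must be served. A *menu* is a closed, possibly empty, set of options with prices bounded below. An arriving customer buys an option that maximizes $q'v-r$, provided the maximum is positive. For a customer who does not buy we set $q=0$ and $r=0$. Given one menu per market, the *sales rates* are $x_j=\Lambda_g\mathbf E[q_j]$, $j\in N_g$.

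### 2.1 Stochastic control problem

A policy chooses menus as a possibly randomized function of the past. It assigns each buyer $i$ to a product $J_i$ in her market, and total consumption must never exceed $c$.

The *notice date* is $t=\Delta\in[0,T]$. *Early* buyers, who arrive at $t>\Delta$, must be assigned by the notice date. *Late* buyers are assigned on purchase. Expectations are *consistent* if the vector $q^i$ bought by buyer $i$ satisfies

$$\mathbf P\big(J_i=j\mid\text{the history up to and including purchase } i\big)=q^i_j. \tag{2}$$

Let $V(T,\Delta)$ be the supremum of expected revenue over consistent policies. The case $\Delta=0$ is the timing of [8]. The case $\Delta=T$ is dynamic pricing of specific products and of lotteries drawn on the spot.

The notion of consistency proposed in [8] asks only that the odds of each flexible product be right on average. Proposition 1 shows that our result is unchanged if (2) is weakened in this way for early buyers.

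### 2.2 Deterministic control problem

For unit costs $\kappa\in\Re^n$, the best profit rate is the convex function

$$\Pi(\kappa)=\sum_g\Lambda_g\sup_{\text{menus for market } g}\mathbf E[r-\kappa'q].$$

The deterministic revenue rate, in dual form, is

$$V^D=\min_{\theta\ge0}\{\rho'\theta+\phi(\theta)\},\qquad \phi(\theta)=\Pi(A'\theta).$$

**Definition 1** *An instance is regular if some minimizer $\theta^*$ has the following properties.*

*(i) $\Pi$ is $C^3$ near $\kappa^*=A'\theta^*$, and $x^*=-\nabla\Pi(\kappa^*)$ is strictly positive.*

*(ii) Every resource $l$ with $\theta^*_l=0$ is slack, i.e. $(Ax^*)_l<\rho_l$.*

*(iii) After the slack rows of $A$ are deleted, $M=A\,\nabla^2\Pi(\kappa^*)A'$ is positive definite.*

From now on $A$, $\rho$, $c$ and $\theta$ refer only to the remaining, *binding*, resources. Thus $\theta^*>0$ and $Ax^*=\rho$.

We use the standard description of a menu by its utility function (see [15]). For a nonempty menu let $U(v)=\max\{q'v-r\}$. This function is convex, has gradients in the simplex, and satisfies $U(v+a\mathbf 1)=U(v)+a$. Conversely, every such function arises from a menu, namely the epigraph of its conjugate. Almost surely a customer buys when $U(v)>0$ and receives $q=\nabla U(v)$. The profit per customer is therefore

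$$\mathbf E\big[(v-\kappa)'\nabla U^+(v)-U^+(v)\big]. \tag{3}$$

**Lemma 1** *The suprema defining $\Pi(\kappa)$ are attained. In a regular instance, optimal menus for $\kappa$ near $\kappa^*$ have sales rates $-\nabla\Pi(\kappa)$. Menus within $O(\delta^2)$ of optimal at $\kappa^*$ have sales rates $x^*+O(\delta)$.*

**Proof** Each supremum is positive, because $f_g>0$. The quantity (3) tends to $-\infty$ as $U(0)\to\infty$, and has nonpositive upper limit as $U(0)\to-\infty$. So $U(0)$ is bounded along a maximizing sequence. A subsequence converges locally uniformly, and its gradients converge almost everywhere by convexity. Dominated convergence gives attainment.

Menus that are $\eta$-optimal at $\kappa$ and have sales rates $x$ satisfy $\Pi(\kappa+h)\ge\Pi(\kappa)-\eta-x'h$ for all $h$. Compare this with the Taylor expansion of $\Pi$, taking $h\to0$ for the second claim and $|h|=\delta$ for the third. ∎

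### 2.3 The value of flexible products

Reassigning buyers moves consumption within the subspace

$$L=\operatorname{span}\{A_i-A_j:\ i,j\text{ in the same market}\},\qquad d=\dim L.$$

Let the columns of $B$ form a basis of $L^\perp$, and define

$$\Sigma=A\operatorname{diag}(x^*)A',\qquad H_0=M^{-1},\qquad H_1=B(B'MB)^{-1}B',\qquad K_i=\operatorname{tr}(H_i\Sigma).$$

Here $H_1=0$ if $L^\perp=\{0\}$. Direct calculation gives

$$H_iMH_i=H_i,\qquad H_1L=\{0\},\qquad \operatorname{range}H_1\subseteq L^\perp,\qquad \operatorname{range}(I-MH_1)\subseteq L. \tag{4}$$

**Theorem 1** *In a regular instance, $V(T,\Delta)=\bar V(T,\Delta)+O(1)$ uniformly over $T\ge1$ and $0\le\Delta\le T$, where*

$$\bar V(T,\Delta)=TV^D-\frac{K_1}{2}\log\frac{T}{1+\Delta}-\frac{K_0}{2}\log(1+\Delta).$$

*This revenue is attained, up to $O(1)$, by a policy that postpones only $O(\sqrt T)$ assignments, each between two products.*

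The theorem follows from Propositions 1 and 2 below.

**Corollary 1** *In a regular instance, let $\gamma=(K_0-K_1)/2$. Then*

$$V(T,\Delta)-V(T,T)=\gamma\log\frac{T}{1+\Delta}+O(1),$$

*and $\gamma>0$ if and only if $d\ge1$. The loss $TV^D-V(T,0)$ is bounded if and only if $L^\perp=\{0\}$.*

**Proof** The matrix $M^{1/2}H_1M^{1/2}$ is an orthogonal projection with a kernel of dimension $d$. Hence $H_0-H_1$ is positive semidefinite of rank $d$. Also $\Sigma$ is positive definite, since $x^*>0$ and $A$ has full row rank by (iii). Now apply Theorem 1. ∎

For example, take a regular instance with one market of parallel flights, some binding and at least one slack. Then $L^\perp=\{0\}$. Flexible products keep the loss bounded, while every consistent policy that assigns on purchase has a loss of at least order $\log T$.

## 3 Bounds on the stochastic value function

Throughout this section the instance is regular. We fix a small $\epsilon>0$ and then a large $t_0$. These and all implied constants depend only on the instance. Since $0\le V(T,\Delta)\le O(T)$, we may assume that $T$ is large. The *drift* of a process is the rate of its compensator per unit of elapsed time.

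Put $(H(t),K(t))=(H_1,K_1)$ for $t>\Delta$ and $(H(t),K(t))=(H_0,K_0)$ for $t\le\Delta$. Then

$$\bar V(T,\Delta)=TV^D-\int_{t_0}^T\frac{K(t)}{2t}\,dt+O(1). \tag{5}$$

### 3.1 Upper bound

**Proposition 1** *Every policy that satisfies (2) for late buyers has expected revenue at most*

$$\bar V(T,\Delta)+\theta^{*\prime}A\,\mathbf E\sum_{i\text{ early}}(q^i-e_{J_i})+O(1).$$

*In particular, $V(T,\Delta)\le\bar V(T,\Delta)+O(1)$.*

**Proof** Book an early buyer at consumption $a=Aq^i$ and a late buyer at $a=A_{J_i}$. Let $s_t$ be $c$ minus the booked consumption. At the notice date, replace the early bookings by the actual assignments. Then $s\ge0$ at the end of the horizon. Let $x_t$ be the current sales rates.

Define $\theta_t=\theta^*+y_t$ as follows. Start from $y_T=0$. At a booking $a$, let $y$ jump by $H(t)a/t$. Between bookings, let it move with velocity $-H(t)Ax_t/t$. Freeze $y$ once $|y|\ge\epsilon$ or $t\le t_0$.

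Then $y$ is a martingale and $|y|\le2\epsilon$. So $\theta_t$ is positive and stays where $\phi$ is smooth. Bookings occur at a bounded rate under every policy, and hence

$$\mathbf E|y_t|^2=O\Big(\int_t^T u^{-2}\,du\Big)=O(1/t). \tag{6}$$

Consider the potential $\Psi_t=\theta_t's_t+t\phi(\theta_t)$. It starts at $TV^D+O(1)$ and ends nonnegative. Before freezing, a booking with jump $h=H(t)a/t$ changes it by

$$h'\big(s+t\nabla\phi(\theta)\big)-\theta'a-h'a+t\big[\phi(\theta+h)-\phi(\theta)-h'\nabla\phi(\theta)\big].$$

In the drift, the first term cancels against the motion of $y$ between bookings. Write $\mathcal E_t=(|y_t|+1/t)/t$. By Taylor's theorem and $HMH=H$, the other terms sum to

$$-\theta'a-\frac{a'H(t)a}{2t}+O(\mathcal E_t). \tag{7}$$

Define costs

$$\kappa_j=\theta_t'A_j+\frac{A_j'H(t)A_j}{2t}.$$

For an early buyer, (7) equals $-\kappa'q+O(\mathcal E_t)$. Indeed, $H_1$ vanishes on $L$, so $a'H_1a=A_j'H_1A_j$ for every $j$ in her market. For a late buyer the same expression is the conditional mean of (7), by (2).

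No menus earn a profit rate above $\Pi(\kappa)$ at costs $\kappa$. The drift of accumulated revenue plus $\Psi$ is therefore at most

$$\Pi(\kappa)-\Pi(A'\theta_t)+O(\mathcal E_t)=-\sum_jx^*_j\frac{A_j'H(t)A_j}{2t}+O(\mathcal E_t)=-\frac{K(t)}{2t}+O(\mathcal E_t). \tag{8}$$

After freezing, the same argument with $h=0$ shows that the drift is at most zero. If $t>t_0$, freezing means $|y_t|\ge\epsilon$, so the final bound in (8) still holds. By (6), $\int_{t_0}^T\mathbf E[\mathcal E_t]\,dt=O(1)$.

At the notice date $s$ jumps by $A\sum_{i\text{ early}}(q^i-e_{J_i})$, which lies in $L$. At that moment $y\in L^\perp$, by (4). So $\Psi$ jumps by exactly $\theta^{*\prime}A\sum_{i\text{ early}}(q^i-e_{J_i})$. Adding the contributions and using (5) proves the bound. ∎

### 3.2 Creating flexibility at small cost

Optimal deterministic menus may contain no flexible products. The next lemma creates flexible demand of order $\delta$ at a cost of order $\delta^2$.

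**Lemma 2** *There is $c_1>0$ such that, for all small $\delta>0$, there are menus with the following properties.*

*(a) Their profit rate at costs $\kappa^*$ is $\Pi(\kappa^*)-O(\delta^2)$, and their sales rates are $x^*+O(\delta)$.*

*(b) In each market, the pairs $\{i,j\}$ with $\mathbf E[q_iq_j]\ge c_1\delta$ form a connected graph.*

**Proof** Fix a market with $k$ products and density $f$. Let $U$ be optimal at $\kappa^*$, and use the menu with utility function

$$\tilde U(v)=\frac1{2k}\sum_j\big[U(v+\delta e_j)+U(v-\delta e_j)\big].$$

(a) By convexity, $W=\tilde U^+-U^+$ satisfies

$$0\le W(v)\le\frac1{2k}\sum_j\big[U^+(v+\delta e_j)+U^+(v-\delta e_j)-2U^+(v)\big].$$

The $j$-th bracket has integral at most $\delta^2$ over $v_j$, because $U^+$ is convex with slope in $[0,1]$. By (3) and integration by parts, the profit per customer changes by

$$-\int W(v)\big[(k+1)f(v)+(v-\kappa^*)'\nabla f(v)\big]\,dv.$$

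There is no boundary term, since $W$ is bounded and $v$ has a finite mean. The integral is $O(\delta^2)$ by (1). Lemma 1 gives the claim about sales rates.

(b) Let $S$ be a nonempty proper subset of the market. Put $a=\sum_{j\in S}\partial_jU$ and $\tilde a=\sum_{j\in S}\partial_j\tilde U$. Customers with $U>0$ buy from the new menu, so

$$\sum_{i\in S,\,j\notin S}\mathbf E[q_iq_j]\ \ge\ \mathbf E\big[\tilde a(1-\tilde a);\,U>0\big].$$

It suffices to bound the right side below by a positive multiple of $\delta$, for every $S$.

The set $\{U>0\}$ is open and connected, and $a$ is invariant under shifts along $\mathbf 1$. Suppose $a$ is almost everywhere constant on this set. Then it is so on the whole space, the constant lies in $(0,1)$ because $x^*>0$, and the bound is immediate.

Otherwise there are an index $j$ and a smooth function $\zeta$, compactly supported in $\{U>0\}$, with $\int a\,\partial_j\zeta\ne0$. Let $a_\pm(v)=a(v\pm\delta e_j)$. Then

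$$4k^2\,\tilde a(1-\tilde a)\ \ge\ a_+(1-a_-)+a_-(1-a_+)\ \ge\ |a_+-a_-|.$$

Moreover $\int(a_+-a_-)\zeta=-2\delta\int a\,\partial_j\zeta+o(\delta)$. Since $f$ is bounded below on the support of $\zeta$, the bound follows. ∎

### 3.3 Pooling policy and lower bound

For $z$ near $\rho$, let $\theta(z)$ solve $-\nabla\phi(\theta)=z$, and put $R(z)=z'\theta(z)+\phi(\theta(z))$. By the implicit function theorem $R$ is $C^3$, with

$$R(\rho)=V^D,\qquad\nabla R(z)=\theta(z),\qquad\nabla^2R(\rho)=-M^{-1}.$$

Apply Lemma 2 with $\delta=T^{-1/2}$. Among the edges of the graphs in (b), choose $d$ pairs $\{i_k,j_k\}$ whose differences $A_{i_k}-A_{j_k}$ form a basis of $L$. Let $C$ be the matrix with these columns. By (4) there is a matrix $D$ with $CD=I-MH_1$. There are finitely many possible bases, so $D$ is bounded uniformly in $T$.

The policy builds a pool of $2b$ buyers for each pair, where $b=\lfloor c_2\sqrt T\rfloor$ and $c_2>0$ is small. It tracks three quantities:

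- The *tilt* $w\in\Re^d$ starts at zero. The plan is to send half of pool $k$, plus $w_k$ more, to product $i_k$.
- The *planned residual capacity* $s$ is $c$ minus the consumption of assigned buyers, minus $(A_{i_k}+A_{j_k})/2$ for each member of pool $k$, minus $Cw$. After the notice date it is the true residual capacity. We write $z=s/t$.
- The *noise* $Y$ is the consumption of buyers arriving at $t\le T/2$, minus its compensator.

Figure 1 gives the policy for $\Delta<T/2$. If $\Delta\ge T/2$, we run Step 2 from the start and use no pools. In either case we also close sales if the planned residual capacity of a slack resource falls below $\epsilon T$. Closing is permanent.

> 1. While $t>T/2$, offer the menus of Lemma 2. For each buyer, draw two products independently from her $q$. If they form pair $k$ and pool $k$ is not full, place her in it. Otherwise assign her the first draw. Close sales if $|s-t\rho|\ge\epsilon T/4$, or if some pool is not full at $t=T/2$.
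> 2. Afterwards, offer optimal menus for the costs $A'\theta(z)$. Assign each buyer at once by a draw from her $q$. Close sales when $|z-\rho|\ge\epsilon$ or $t\le t_0$.
> 3. Call $2^{-\ell-1}T<t\le2^{-\ell}T$ epoch $\ell$, for $\ell\ge1$. In each epoch let $dw=-D\,dY$ until $w$ is at distance $2^{-\ell/4}b/20$ or more from its value at the start of the epoch. Then hold $w$ fixed until the epoch ends. Freeze $w$ for good when sales close or the notice date arrives.
> 4. At the notice date, let pool $k$ have $n_k$ members. Round $n_k/2+w_k$ randomly to an adjacent integer, preserving its mean. Assign that many members, chosen uniformly, to $i_k$, and the rest to $j_k$.
>
> **Figure 1: Pooling policy**

In Step 2 the costs are rounded to a grid of mesh $1/T$. They are recomputed after every jump of $s$ and every $1/T$ time units. Only finitely many menus are then used, and the dynamics are well defined. By Lemma 1, during Step 2,

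$$Ax=z+O(1/T),\qquad x=x^*+O(|z-\rho|+1/T),\qquad \text{revenue rate}-\theta(z)'Ax\ge\phi(\theta(z))-O(1/T). \tag{9}$$

**Proposition 2** *The pooling policy is feasible and consistent, and its expected revenue is at least $\bar V(T,\Delta)-O(1)$.*

**Proof** We treat $\Delta<T/2$. In the other case the same argument applies with Steps 1, 3 and 4 omitted, and using $K_0$ on $t>\Delta$ changes (5) by $O(1)$.

*Feasibility.* The distances in Step 3 sum to less than $b/2$. There are $O(\log T)$ epochs before sales close, and each overshoots its distance by $O(1)$. Hence $|w|\le b$. If some pool is not full, then $w=0$. In both cases Step 4 can be carried out.

Up to and including the moment of closing, every planned residual capacity is at least a fixed positive multiple of $t_0$. The rounding in Step 4 changes consumption by at most $d$ per resource. So capacity is respected when $t_0$ is large.

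*Consistency.* From $t=T/2$ on, $w$ is a bounded martingale started at zero. Given the history at $t=T/2$, each pool member therefore receives each of her two products with probability $1/2$. The rule for entering a pool is symmetric in the two draws. Thus the assignment of a Step 1 buyer has the conditional law of her first draw, which is $q$. For the other buyers (2) is immediate.

*Revenue in Step 1.* While sales are open, $s-t\rho$ is $O(\sqrt T)$ plus a martingale with bounded jumps and bounded jump rate. By Doob's inequality it reaches $\epsilon T/4$ with probability $O(1/T)$. The same argument shows that a slack resource triggers closing, at any point of the horizon, with probability $O(1/T)$. Here we use that the sales rates stay within $O(\epsilon)$ of $x^*$ while sales are open.

Unless sales close, the number of candidates for each pool is Poisson, with mean at least $4b$ if $c_2$ is small. So Step 1 fails with probability $O(1/T)$.

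By Lemma 2(a), accumulated revenue plus $\theta^{*\prime}s+t\phi(\theta^*)$ has drift at least $-O(1/T)$ while sales are open. After a failure its drift is $-\phi(\theta^*)$. Its mean at $t=T/2$ is therefore at least $TV^D-O(1)$. On success, at $t=T/2$,

$$tR(z)\ge\theta^{*\prime}s+t\phi(\theta^*)-O(T|z-\rho|^2),$$

and the last term has mean $O(1)$. On failure, $\theta^{*\prime}s+t\phi(\theta^*)=O(T)$. Consequently

$$\mathbf E\big[\text{Step 1 revenue}+\mathbf 1_{\text{success}}\tfrac T2R(z_{T/2})\big]\ge TV^D-O(1). \tag{10}$$

*Fluctuations in Step 2.* All expectations below are restricted to success, and $z$ is stopped when sales close. Let $H=H_1$ while $w$ is moving and $H=H_0$ otherwise. Since $CD=I-MH_1$, in elapsed time $u$ we have

$$ds=-Ax\,du-MH\,dY,\qquad dz=\frac{(z-Ax)\,du-MH\,dY}{t}.$$

The only other change is one rounding jump of size $O(1)$ in $s$.

By (9), the drift and the rounding move $z$ by $O(1/t)$ in total before time $t$. The martingale part has jumps of size $O(1/t)$ at a bounded rate. The Burkholder–Davis–Gundy inequality, applied here and in Step 1, gives

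$$\mathbf E|z_t-\rho|^4=O(t^{-2}). \tag{11}$$

Let $\tau$ be the time remaining when sales close. For $t>t_0$, (11) gives $\mathbf P(\tau\ge t)=O(t^{-2})+O(1/T)$. Hence $\mathbf E\tau=O(1)$.

*Revenue in Step 2.* The function $tR(s/t)$ has derivative $\phi(\theta(z))$ in $t$ and gradient $\theta(z)$ in $s$. Its Hessian in $s$ is $-(M^{-1}+O(|z-\rho|))/t$. A sale of product $j$ moves $s$ by $-MHA_j$. By (4) and (9), accumulated revenue plus $tR(z)$ has drift at least

$$-\frac{\operatorname{tr}(H\Sigma)}{2t}-O\Big(\frac{|z-\rho|}{t}+\frac1{t^2}+\frac1T\Big).$$

By (11), the error terms have expected integral $O(1)$. The rounding jump contributes $O(1)$, and so does the mean of the terminal value $\tau R(z_\tau)$.

Finally, $\operatorname{tr}(H\Sigma)=K(t)$ unless $w$ has used up its distance in the current epoch. By Doob's inequality, this happens in epoch $\ell$ with probability

$$O\Big(\frac{2^{-\ell}T}{2^{-\ell/2}b^2}\Big)=O(2^{-\ell/2}).$$

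It then costs at most $\frac12K_0\log2$. These expected costs have a bounded sum. Combining this with (10) and (5) completes the proof. ∎

### 3.4 Customers who learn the odds

Suppose the season is repeated, with a fixed finite catalogue of flexible products for early buyers. In each season customers evaluate flexible product $k$ at a common belief $q^{(k)}$, which need not be correct. If $n_k$ units are sold and $Z^{(k)}$ is the vector of assignment counts, the belief becomes

$$q^{(k)}+\eta\,\big(Z^{(k)}-n_kq^{(k)}\big).$$

Here $\eta>0$ is fixed and small enough that beliefs remain probability vectors. Late buyers are treated as before. The firm could now build a reputation in some seasons and exploit it in others.

**Corollary 2** *In a regular instance with this learning rule, the long-run average expected revenue per season is at most $V(T,\Delta)+O(1)$ under every policy.*

**Proof** Apply Proposition 1 to each season. Summed over seasons, the vectors $\sum_{i\text{ early}}(q^i-e_{J_i})$ telescope to $\eta^{-1}\sum_k(q^{(k)}_{\text{initial}}-q^{(k)}_{\text{final}})$. This is bounded independently of the number of seasons. Now use Theorem 1. ∎

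## 4 Demand induction and capacity utilization under logit choice

Suppose that in each market

$$v_j=(\xi+u_j+\varepsilon_j-\varepsilon_0)/\alpha. \tag{12}$$

The $u_j$ are constants, and $\varepsilon_0$ and the $\varepsilon_j$ are independent standard Gumbel variables. The private *willingness to pay* $\xi$ is independent of them and has a finite mean. Its distribution is otherwise arbitrary and may depend on the market. It can, for instance, mix business and leisure travelers. We measure money so that $\alpha=1$, except in the statement of Corollary 3.

With $k$ products, the vector $(\varepsilon_j-\varepsilon_0)_j$ has density $k!\,e^{-\sum v_j}(1+\sum e^{-v_j})^{-k-1}$. This density and its gradient decay exponentially, so (1) holds.

For one market define

$$I(\kappa)=\log\sum_je^{u_j-\kappa_j},\qquad S(y)=\mathbf E\frac1{1+e^{y-\xi}},\qquad h(I)=\max_\mu\ \mu\,S(\mu-I).$$

Selling only specific products, at prices $\kappa_j+\mu$, earns $\mu S(\mu-I(\kappa))$ per customer. We show that no menu beats the best such markup. As in Haghpanah and Hartline [12], we reduce the problem to one-dimensional curves of types. The following lemma handles all values of $\xi$ at once.

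**Lemma 3** *Let $P:(0,\infty)\to\Re$ be nonincreasing and bounded below. Suppose $\beta(\tau)=\tau P(\tau)$ is concave and $\beta(0+)=0$. Then there is a probability distribution $\nu$ on $[1,\infty)$ such that, for every $\eta>0$,*

$$\int_0^\infty e^{-\tau(1+\eta e^{P(\tau)})}\beta'(\tau)\,d\tau\ \le\ \int\frac{\mu}{1+\eta e^\mu}\,d\nu(\mu).$$

**Proof** Put $a(y)=1+\eta e^y$, $\psi(y)=y/a(y)$ and $Q(\tau,p)=\int_p^\infty\tau e^{-\tau a(y)}dy$. Differentiation in $p$ verifies that

$$pe^{-\tau a(p)}+\partial_\tau Q(\tau,p)=-\int_p^\infty\tau a(y)^2e^{-\tau a(y)}\psi'(y)\,dy,$$

since both sides vanish as $p\to\infty$.

The function $P$ is locally Lipschitz, and $\beta'=P+\tau P'$. So the integrand in the lemma is the left side of this identity at $p=P(\tau)$, minus $\frac d{d\tau}Q(\tau,P(\tau))$. Because $P$ is bounded below, $Q(\tau,P(\tau))$ tends to zero at both ends of $(0,\infty)$.

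Let $\tau_y=\inf\{\tau:P(\tau)<y\}$ and $\chi(s)=(1+s)e^{-s}$, with $\chi(\infty)=0$. The function $\psi'$ is integrable on $[\inf P,\infty)$. By Fubini's theorem the integral in the lemma equals

$$-\int_{-\infty}^\infty\psi'(y)\,\chi\big(\tau_ya(y)\big)\,dy. \tag{13}$$

Define $F(y)=\chi\big(\tau_y\,y/(y-1)\big)$ for $y>1$, and $F(y)=0$ for $y\le1$. This function does not depend on $\eta$. It is nondecreasing and tends to $1$. So it agrees almost everywhere with the distribution function of some $\nu$ on $[1,\infty)$.

The sign of $\psi'(y)$ is that of $y-(y-1)a(y)$. It is positive for $y\le1$. For $y>1$ it is negative exactly when $a(y)>y/(y-1)$. Since $\chi$ is nonnegative and decreasing, in every case

$$-\psi'(y)\,\chi(\tau_ya(y))\le-\psi'(y)F(y).$$

Thus (13) is at most $-\int\psi'F=\int\psi\,d\nu$. ∎

**Proposition 3** *Under (12), for every $\kappa$, no menu earns a profit above $h(I(\kappa))$ per customer. Hence $\Pi(\kappa)=\sum_g\Lambda_gh_g(I_g(\kappa))$, and specific products alone attain it.*

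**Proof** Write $I=I(\kappa)$. The variables $X_j=e^{I+\kappa_j-u_j-\varepsilon_j}$ are independent exponentials whose rates sum to one. So $\tau=\min_jX_j$ is a unit exponential, independent of the overshoots $\omega_j=X_j-\tau$. Condition on $\omega$.

An option with margin $\pi=r-\kappa'q$ has utility

$$\xi+I-\varepsilon_0-\log\tau-\Big[\pi+\sum_jq_j\log(1+\omega_j/\tau)\Big].$$

Let $P(\tau)$ be the minimum of the bracket over a given nonempty menu. It is nonincreasing and bounded below.

For each option, $\tau$ times the bracket is concave in $\tau$, vanishes at $0+$, and has slope at least $\pi$. Thus $\beta(\tau)=\tau P(\tau)$ satisfies the hypotheses of Lemma 3. Wherever $\beta$ is differentiable, the chosen option has margin at most $\beta'(\tau)$, because its curve touches $\beta$ from above.

Put $\eta=e^{-\xi-I}$. Since $e^{-\varepsilon_0}$ is a unit exponential, the customer buys with probability $\exp(-\eta\tau e^{P(\tau)})$ given $(\xi,\omega,\tau)$. The expected profit given $(\xi,\omega)$ is therefore at most the left side in Lemma 3.

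The distribution $\nu$ depends on $\omega$ but not on $\xi$. Averaging over $\xi$ bounds the profit by $\int\mu S(\mu-I)\,d\nu(\mu)\le h(I)$. ∎

The numerical study in [8] does find substantial demand induction with a logit model. There the fares are fixed, and each flexible product has an attraction of its own. Here fares are optimized, and a flexible product is worth the expected value of what it delivers.

Let $V^P(T)$ be the optimal revenue from dynamic pricing of specific products alone.

**Corollary 3** *Assume (12). Suppose that at $\theta^*$ the maximum defining each $h_g$ is attained at a unique markup, with a negative second derivative. This is automatic if $\xi$ is constant or has a log-concave density. Suppose also that resources with zero bid price are slack, and that the binding rows of $A$ are linearly independent. Then the instance is regular and*

$$V(T,\Delta)-V^P(T)=\gamma\log\frac T{1+\Delta}+O(1).$$

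*If, in addition, the indicator vector of each market lies in the row space of $A$, then $\gamma=d/(2\alpha)$. In particular, $\gamma=(m-1)/(2\alpha)$ for one market of $m$ parallel flights with positive bid prices.*

**Proof** Take $\alpha=1$. The function $S$ is the survival function of $\xi$ plus an independent logistic variable. It is smooth, $S'<0$, and $yS(y)\to0$ as $y\to\infty$. If $\xi$ is constant or log-concave, then $S$ is log-concave. In that case $\log\mu+\log S(\mu-I)$ has a negative second derivative, which gives the markup condition.

Write $h(I)=\max_y(y+I)S(y)$. Under the markup condition, the maximizer $y(I)$ is locally unique and smooth, and implicit differentiation gives $dy/dI<0$. So $h$ is smooth, with first derivative $\dot h=S(y)>0$ and second derivative $\ddot h>0$.

Let $\sigma_g=-\nabla I_g(\kappa^*)$ be the vector of logit shares in market $g$. Then

$$x^*=\sum_g\Lambda_g\dot h_g\sigma_g,\qquad \nabla^2\Pi(\kappa^*)=\sum_g\Lambda_g\big[\dot h_g(\operatorname{diag}\sigma_g-\sigma_g\sigma_g')+\ddot h_g\sigma_g\sigma_g'\big].$$

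This Hessian is positive definite, so the instance is regular.

For $\Delta=T$, Proposition 3 lets the policy of Proposition 2 use specific products only. Hence $V^P(T)=V(T,T)+O(1)$, and Corollary 1 gives the expansion.

For the last claim put $a_g=A\sigma_g$. Suppose $A'y$ is the indicator of market $g$. Then $y\in L^\perp$ and $My=\Lambda_g\ddot h_ga_g$. Since $H_1My=y=H_0My$, we get $(H_0-H_1)a_g=0$. The matrix $\Sigma-M$ is a linear combination of the matrices $a_ga_g'$. Therefore

$$K_0-K_1=\operatorname{tr}\big((H_0-H_1)M\big)=d.$$

Restoring the unit of money divides this by $\alpha$. ∎

Within these assumptions, the coefficient for parallel flights does not depend on the arrival rate, the capacities, the qualities $u_j$ or the distribution of willingness to pay.

## 5 Conclusion and extensions

For regular instances, we have found the optimal revenue from designing, pricing and assigning flexible products up to a bounded error. The value of delay is logarithmic in the ratio of the horizon to the notice period. Postponing $O(\sqrt T)$ two-way assignments captures it. Under the logit model (12) there is no demand induction, so this logarithm is the whole gain over dynamic pricing.

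Regularity is a real restriction. Theorem 1 allows general valuation densities, but we have verified the smoothness of $\Pi$ only for the logit family. The theorem excludes resources that are tight at a zero bid price. It also excludes deterministic optima that mix two markups, which can occur when willingness to pay is strongly bimodal.

The model assumes known arrival rates. When demand forecasts can be wrong by a fixed percentage, as in the capacity allocation examples of [8], our bounds do not determine the value of delay. We also assume that customers do not mind waiting for their assignment. If those who pay more also mind more, the notice date becomes a screening device. Extending the analysis to a menu of notice dates is a natural next step.
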